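\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newtheorem{proposition}{Proposition}[section]
\newcommand{\acco}{\texttt{ACCO}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\title{\acco\ by the Parallelogram Law: A Short Convergence Proof\\
for Communication-Overlapped SGD}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Distributed training can hide communication by computing gradients while
parameters are being synchronized. The \acco\ algorithm of Nabli et al.\
does so by evaluating half of each mini-batch at predicted parameters, and
it retains the rates of GD and SGD on smooth non-convex objectives. The
existing proof tracks the objective along both parameter sequences, as well
as the distance between them, and balances the three resulting estimates.
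We give a shorter proof. With a two-term potential, one application of the
descent lemma and the parallelogram law reduce the analysis to the usual
computation for SGD. The same few lines handle exact and stochastic
gradients. They give the original guarantees in full, for all step sizes up
to $1/L$, with the stochastic bound halved and with no independence
assumption between the two half-batches.
\end{abstract}

\section{Introduction}

In synchronous data-parallel training, workers wait for gradients to be
averaged before they start the next step. If they keep computing instead,
they must use parameters that are not final. \acco~\citep{acco} addresses
this with two sequences: the model parameters $\theta_t$, and a prediction
$\tilde\theta_t$ that is available half a step earlier. The main
theoretical result of \citep{acco}, stated once for GD and once for SGD, is
that the gradients along \emph{both} sequences obey the standard non-convex
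rate.

The proof in \citep{acco} uses the Lyapunov function
\[
V(\theta,\tilde\theta)=f(\theta)-f^*+\eta L\big(f(\tilde\theta)-f^*\big)
+L\|\theta-\tilde\theta\|^2 ,
\]
where $f$ is the objective, $f^*$ its minimum, $L$ its smoothness constant
and $\eta$ the step size. Each term is estimated separately: the descent
lemma is expanded once along each sequence, and the distance between the
sequences is shown to contract. The coefficients are then bounded using
$\eta\le\frac1{2L}$ and added up. The stochastic case revisits all three
estimates, and uses conditional independence to remove the cross terms
between the two gradient noises.

In this note, we show that most of these steps can be avoided.
\textbf{(1)}~We drop $f(\tilde\theta)$ from the potential, so that the
descent lemma is used only once. \textbf{(2)}~We give the squared distance
the weight $L/2$, for which the cross term between the two gradients cancels
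identically. This removes the contraction estimate, the balancing of
coefficients and the independence assumption. \textbf{(3)}~We obtain both
propositions of \citep{acco} from the resulting inequality, in a stronger
form (Tab.~\ref{tab:comparison}). \textbf{(4)}~We show on an example that
this inequality can be an equality.

\begin{table}[ht]
\centering
\caption{The two analyses of \acco. The last two rows refer to SGD, and the
bound is shown for $\theta_0=\tilde\theta_0$, with
$\Delta=f(\theta_0)-f^*$.}
\label{tab:comparison}
\medskip
\begin{tabular}{l|c|c}
\toprule
 & \textbf{Nabli et al.~\citep{acco}} & \textbf{This note}\\
\midrule
Terms in the potential & 3 & 2\\
Uses of the descent lemma per step & 2 & 1\\
Contraction estimate for $\theta_t-\tilde\theta_t$ & yes & no\\
Second derivation for SGD & yes & no\\
Independence of the half-batches & assumed & not needed\\
\midrule
Step size & $\eta\le 1/(2L)$ & $\eta\le 1/L$\\
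Bound & $\frac{16\Delta}{\eta T}+8\sigma^2L\eta$
      & $\frac{8\Delta}{\eta T}+4\sigma^2L\eta$\\
\bottomrule
\end{tabular}
\end{table}

\section{Related work}

\paragraph{Analyses of two-stage overlap.}
The closest work is \citep{acco} itself. From it we take the algorithm, the
idea of including $\|\theta_t-\tilde\theta_t\|^2$ in the potential, and the
observation that $\theta_{t+1}-\tilde\theta_{t+1}$ is proportional to the
difference of the two gradients. LACCO~\citep{lacco} extends the algorithm
to several local steps. Its analysis keeps the three-term potential, with
weight $16L$ on the squared distance. With one local step, its Theorem~1
applies to \acco\ with effective step sizes up to $1/L$, but it bounds only
the gradients at $\theta_t$, assumes equal initializations, and has larger
constants than ours. We know of no other analysis of this recursion, and we
do not treat local steps.

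\paragraph{SGD with inexact gradients.}
Telescoping the descent lemma is the classical analysis of non-convex
SGD~\citep{ghadimi}. Gradients evaluated at a nearby point are the subject
of perturbed-iterate and error-feedback analyses~\citep{mania,stich}, and
completing the square to isolate the resulting bias is
standard~\citep{ajalloeian}. Potentials that add a squared error to the
objective are used, for instance, for PAGE~\citep{page} and
EF21~\citep{ef21}. Our argument follows this pattern. What we add is the
choice of weight that turns the two quadratic terms of an \acco\ step into
one side of the parallelogram law.

\section{Method}
\label{sec:method}

\subsection{Background and Notations}

Throughout, $f:\R^d\to\R$ is $L$-smooth, meaning that $\nabla f$ is
$L$-Lipschitz for the Euclidean norm, and $f^*\triangleq\inf f$ is finite.
The only result we quote is the descent lemma
\citep[Lemma~1.2.3]{nesterov}, obtained by integrating $\nabla f$ along a
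segment:
\begin{equation}
\label{eq:descent}
f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+\tfrac L2\|y-x\|^2
\qquad\text{for all }x,y\in\R^d .
\end{equation}

\paragraph{\acco.}
With SGD as its optimizer, \acco\ starts from fixed points
$\theta_0,\tilde\theta_0\in\R^d$ and iterates
\begin{equation}
\label{eq:acco}
\tag{\acco}
\theta_{t+1}=\theta_t-\tfrac\eta2(g_t+\tilde g_t),\qquad
\tilde\theta_{t+1}=\theta_t-\eta\tilde g_t ,
\end{equation}
where $g_t$ and $\tilde g_t$ are estimates of
$a_t\triangleq\nabla f(\theta_t)$ and
$b_t\triangleq\nabla f(\tilde\theta_t)$.

\paragraph{Gradient estimates.}
As in \citep{acco}, the estimates are unbiased and have bounded variance:
\begin{equation}
\label{eq:noise}
\E[g_t\mid\theta_t,\tilde\theta_t]=a_t,\quad
\E[\tilde g_t\mid\theta_t,\tilde\theta_t]=b_t,\quad
\E\|g_t-a_t\|^2\le\sigma^2,\quad
\E\|\tilde g_t-b_t\|^2\le\sigma^2 .
\end{equation}
We allow any dependence between $g_t$ and $\tilde g_t$. GD is the case
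$\sigma=0$.

\subsection{A two-term Lyapunov function for \acco}

\paragraph{The cancellation.}
The step and the new prediction error are the two diagonals of a
parallelogram:
\begin{equation}
\label{eq:diagonals}
\theta_{t+1}-\theta_t=-\tfrac\eta2(g_t+\tilde g_t),\qquad
\theta_{t+1}-\tilde\theta_{t+1}=-\tfrac\eta2(g_t-\tilde g_t).
\end{equation}
The descent lemma puts the weight $L/2$ on the square of the first. If we
put the same weight on the square of the second, then
$\langle g_t,\tilde g_t\rangle$ disappears from the sum. We therefore define
\[
W_t\triangleq f(\theta_t)-f^*+\tfrac L2\|\theta_t-\tilde\theta_t\|^2\ge0 .
\]

\paragraph{Theoretical analysis.}
App.~\ref{app:proofs} shows that, for $0<\eta\le 1/L$,
\begin{equation}
\label{eq:key}
\E W_{t+1}\le \E W_t
-\tfrac\eta4\,\E\big[2\|a_t\|^2+\|a_t-b_t\|^2\big]
+\tfrac12L\eta^2\sigma^2 ,
\end{equation}
and sums this inequality to obtain the two guarantees below.

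\begin{proposition}[GD]
\label{prop:gd}
Let $f$ be $L$-smooth and bounded below, and run \eqref{eq:acco} with exact
gradients and $0<\eta\le\frac1L$. For all $\theta_0,\tilde\theta_0\in\R^d$
and $T\ge1$,
\[
\frac1T\sum_{t=0}^{T-1}
\Big(\|\nabla f(\theta_t)\|^2+\|\nabla f(\tilde\theta_t)\|^2\Big)
\le\frac{8}{\eta T}
\Big(f(\theta_0)-f^*+\tfrac L2\|\theta_0-\tilde\theta_0\|^2\Big).
\]
\end{proposition}

\begin{proposition}[SGD]
\label{prop:sgd}
Let $f$ be $L$-smooth and bounded below, and run \eqref{eq:acco} with
estimates satisfying \eqref{eq:noise} and $0<\eta\le\frac1L$. For all
$\theta_0,\tilde\theta_0\in\R^d$ and $T\ge1$,
\[
\frac1T\sum_{t=0}^{T-1}
\E\Big[\|\nabla f(\theta_t)\|^2+\|\nabla f(\tilde\theta_t)\|^2\Big]
\le\frac{8}{\eta T}
\Big(f(\theta_0)-f^*+\tfrac L2\|\theta_0-\tilde\theta_0\|^2\Big)
+4\sigma^2L\eta .
\]
\end{proposition}

These statements contain those of \citep{acco}, which have the same
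left-hand sides. For GD, the bound there is
\[
\frac8{\eta T}\Big(f(\theta_0)+f(\tilde\theta_0)-2f^*
+L\|\theta_0-\tilde\theta_0\|^2\Big),
\]
which is at least ours because $f(\tilde\theta_0)\ge f^*$. It is stated for
$\eta\le\frac1{2L}$ in the main text of \citep{acco} and for
$\eta\le\frac1L$ in the appendix, where the computation uses the smaller
range. Proposition~\ref{prop:gd} covers both versions. For SGD,
\citep{acco} assumes $\theta_0=\tilde\theta_0$, $\eta\le\frac1{2L}$ and
conditional independence, and obtains
$\frac{16}{\eta T}(f(\theta_0)-f^*)+8\sigma^2L\eta$. This is twice the bound
of Proposition~\ref{prop:sgd}.

\section{An example with equality}

This section is not needed for the propositions. It shows that the short
derivation of \eqref{eq:key} gives nothing away. Take $d=1$,
$f(\theta)=\frac L2\theta^2$ and $\eta=\frac1L$, and add to each gradient an
independent centered noise of variance exactly $\sigma^2$. The proof of
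\eqref{eq:key} uses four inequalities: the descent lemma, the Lipschitz
bound on $\nabla f$, the variance bound, and $L\eta\le1$. All four are
equalities here. Hence \eqref{eq:key} is an equality at every step, for every
initialization. We make no such claim for the constants $8$ and $4$ in the
propositions, which involve one further estimate.

\section*{Conclusion}

Once the prediction error receives the weight that the descent lemma gives
to the step, \acco\ can be analyzed by the usual SGD computation together
with the parallelogram law. This yields the GD and SGD guarantees of
\citep{acco} at once, under weaker assumptions. Like the original analysis,
ours concerns plain gradient steps and does not cover the AdamW version used
in practice.

\appendix

\section{Proofs of Sec.~\ref{sec:method}}
\label{app:proofs}

All expectations below are finite. Indeed, $\nabla f$ grows at most
linearly, so \eqref{eq:noise} and induction on $t$ show that the iterates
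and the gradient estimates are square-integrable, and $f$ grows at most
quadratically.

\begin{proof}[Proof of Propositions~\ref{prop:gd} and~\ref{prop:sgd}]
By the descent lemma \eqref{eq:descent}, the identities
\eqref{eq:diagonals} and the parallelogram law,
\begin{align*}
W_{t+1}
&\le f(\theta_t)-f^*-\tfrac\eta2\langle a_t,g_t+\tilde g_t\rangle
+\tfrac{L\eta^2}{8}\big(\|g_t+\tilde g_t\|^2+\|g_t-\tilde g_t\|^2\big)\\
&= W_t-\tfrac L2\|\theta_t-\tilde\theta_t\|^2
-\tfrac\eta2\langle a_t,g_t+\tilde g_t\rangle
+\tfrac{L\eta^2}{4}\big(\|g_t\|^2+\|\tilde g_t\|^2\big).
\end{align*}
Take expectations. By \eqref{eq:noise},
$\E\langle a_t,g_t+\tilde g_t\rangle=\E\langle a_t,a_t+b_t\rangle$ and
$\E[\|g_t\|^2+\|\tilde g_t\|^2]\le\E[\|a_t\|^2+\|b_t\|^2]+2\sigma^2$.
Since $L\eta\le1$ and $\nabla f$ is $L$-Lipschitz, we also have
$L\eta^2\le\eta$ and $L\|\theta_t-\tilde\theta_t\|^2\ge\eta\|a_t-b_t\|^2$.
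Therefore
\begin{align*}
\E W_{t+1}
&\le\E W_t-\tfrac\eta4\,\E\big[2\|a_t-b_t\|^2+2\langle a_t,a_t+b_t\rangle
-\|a_t\|^2-\|b_t\|^2\big]+\tfrac12L\eta^2\sigma^2\\
&=\E W_t-\tfrac\eta4\,\E\big[2\|a_t\|^2+\|a_t-b_t\|^2\big]
+\tfrac12L\eta^2\sigma^2 ,
\end{align*}
which is \eqref{eq:key}. The last bracket is at least
$\frac12(\|a_t\|^2+\|b_t\|^2)$, because
$\|b_t\|^2\le2\|a_t\|^2+2\|a_t-b_t\|^2$. Summing over $0\le t<T$ and using
$W_T\ge0$ gives
\[
\frac1T\sum_{t=0}^{T-1}\E\big[\|a_t\|^2+\|b_t\|^2\big]
\le\frac{8W_0}{\eta T}+4\sigma^2L\eta .
\]
This is Proposition~\ref{prop:gd} when $\sigma=0$, and
Proposition~\ref{prop:sgd} in general.
\end{proof}

\end{document}
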